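# Utility-Optimal Random-Access Control: An Elementary Proof of Convergence under Bounded Residuals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lee, Chiang, and Calderbank state that their two contention-pricing algorithms converge to optimal prices, and that these prices yield utility-optimal rates and persistence probabilities. Their proof outline invokes three theorems of convex optimization. We give a short, self-contained proof based on one inequality. Our setting is theirs: updates are synchronous, utilities are strictly concave in the log rate, and optimal prices exist and are nondegenerate. The optimality statement is proved in full. The convergence statement needs a qualification, since a two-link example drives the algorithms to evaluate $\log 0$. We prove that a run converges to optimal prices exactly when its constraint residuals stay bounded, which covers every run for which the original claim is true. When minimum rates are positive, a price floor of $1/t$ makes this condition automatic.**

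***Index Terms*—Random access, network utility maximization, contention pricing, dual subgradient method.**

## I. INTRODUCTION

### A. Motivation

In the random-access protocols of Lee, Chiang, and Calderbank [1], each link holds a price. The price rises when the link requests more than its capacity and falls when it requests less. Theorem 1 of [1] makes two claims: the prices converge to an optimal dual solution, and the rates and probabilities computed from that solution maximize network utility.

The proof in [1] is an outline with three citations. Danskin's theorem [2] identifies the update direction, subgradient theory [3] gives convergence, and a primal recovery result [4] gives optimality. Completing the outline takes care. The constraints contain logarithms of probabilities, and a zero price can produce a zero probability. The Lagrangian is therefore not finite everywhere, and the update direction has no uniform bound.

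The same singularity can be used to simplify the proof. It forces every optimal price to be positive, after which optimality follows by moving one price up and down.

### B. Review: Random Access and Subgradient Methods

Kar, Sarkar, and Tassiulas [5] found locally computable access probabilities for proportional fairness. Gupta and Stolyar [6] studied dynamic link weights and proved optimality of the limiting throughputs provided that the weights converge. Mohsenian-Rad *et al.* [7] proposed different algorithms for utility-optimal random access.

Boundedness of the subgradients along a run is the classical condition for convergence with unnormalized steps [3]. The squared-distance argument that we use for convergence is also classical; see [8]–[10]. Analyses that remove the bound by normalizing the step [9], [11] concern a different iteration from that of [1].

Our other tools have precedents as well. Lemma 1 combines Gibbs' inequality with the usual subgradient inequality for a dual function. Testing an inequality at nearby points and passing to the limit is Minty's device [12], and the final comparison of utilities is Everett's [13]. Continuous Lagrangian maximizers are studied as a general source of strong duality in [14].

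### C. Summary of Results

The following results hold under assumptions A1–A3 below, which spell out the setting of [1].

- Optimal prices are positive and yield the unique optimal allocation (Theorem 1(a)).
- A run converges to optimal prices if and only if its residuals stay bounded (Theorem 1(b)). This includes the one-step delay in the algorithm listings of [1].
- The boundedness condition cannot be deleted, so the convergence claim of [1] is false if read unconditionally (Section IV-A).
- With positive minimum rates, unit initial prices, and steps $\eta/t$, a price floor ensures convergence. No floor is needed if, in addition, every rate cap is at least the link's data rate and $\eta$ is small (Corollary 1).

The shortest earlier route we know combines the squared-distance argument with a separate theory for recovering the primal solution. That theory is either differentiability of the dual function or strong duality obtained from a separating hyperplane. Our simplification is to replace it by two substitutions in the inequality that the distance argument already needs. We use no differentiability theorem, separation theorem, or constraint qualification. Lemma 1 and the proof of Theorem 1 are the entire argument, and they invoke none of the cited results.

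## II. SYSTEM MODEL AND NOTATION

Let $L$ be the finite set of links. We ignore nodes without outgoing links, since they never transmit. Node $n$ has outgoing links $L_{out}(n)$ and interferes with a set $L^I_{from}(n)$ of other links. Put $N^I_{to}(l)=\{n: l\in L^I_{from}(n)\}$.

Link $l$ has data rate $c_l>0$ and transmits with probability $p_l\ge0$, where $P^n=\sum_{l\in L_{out}(n)}p_l\le1$. Its capacity is

$$C_l(p)=c_l\,p_l\prod_{n\in N^I_{to}(l)}(1-P^n).$$

Its rate $x_l$ lies in $[x_l^{min},x_l^{max}]$, with $0<x_l^{max}<\infty$, and has utility $U_l(x_l)$. We write $y_l=\log x_l$ and $V_l(y_l)=U_l(e^{y_l})$, and let $I_l$ be the interval of permitted real values of $y_l$.

**A1.** Each $V_l$ is differentiable and strictly concave, with $V_l'>0$. For each $\lambda_l\ge0$, the function $V_l(y)-\lambda_l y$ attains its maximum on $I_l$.

Strict concavity follows from the curvature condition $xU_l''+U_l'<0$ of [1], because $V_l''(\log x)=x(xU_l''+U_l')$. Attainment is needed to define the algorithms and is automatic when $x_l^{min}>0$.

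Norms are Euclidean and vector inequalities are componentwise. The all-ones vector is $\mathbf 1$, and $e_l$ is the $l$th unit vector.

## III. OPTIMALITY AND CONVERGENCE OF THE RANDOM-ACCESS PROTOCOL

Let $Z$ be the set of permitted pairs $z=(y,p)$ for which all capacities are positive. Define the network utility and the *residuals* by

$$F(z)=\sum_l V_l(y_l),\qquad r_l(z)=\log C_l(p)-y_l .$$

Problem (5) of [1] is

$$\text{maximize } F(z)\quad\text{subject to } z\in Z,\ \ r(z)\ge0. \tag{1}$$

Its Lagrangian and dual function are

$$\mathcal L(z,\lambda)=F(z)+\lambda\cdot r(z),\qquad Q(\lambda)=\sup_{z\in Z}\mathcal L(z,\lambda),$$

and the dual problem is to minimize $Q$ over $\lambda\ge0$. Admitting zero capacities, with $0\log0=0$, does not change $Q$, since the added Lagrangian values are limits of values on $Z$.

For $\lambda\ge0$, put

$$k_n(\lambda)=\sum_{l\in L_{out}(n)}\lambda_l+\sum_{l\in L^I_{from}(n)}\lambda_l .$$

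The algorithms compute the *response* $z(\lambda)=(y(\lambda),p(\lambda))$ given by

$$y_l(\lambda)=\arg\max_{y\in I_l}\{V_l(y)-\lambda_ly\},\qquad p_l(\lambda)=\frac{\lambda_l}{k_n(\lambda)},\quad l\in L_{out}(n). \tag{2}$$

If $k_n(\lambda)=0$, node $n$ uses $p_l=1/(|L_{out}(n)|+|L^I_{from}(n)|)$ instead. We abbreviate $r(z(\lambda))$ to $r(\lambda)$.

The function $y_l$ is the inverse of the continuous, strictly decreasing function $V_l'$, clipped to $I_l$. Hence $z(\lambda)$ is continuous wherever all $k_n(\lambda)>0$. If $\lambda>0$, then (2) gives

$$p_l(\lambda)\ge\frac{\lambda_l}{\sum_m\lambda_m},\qquad 1-P^n(\lambda)\ge\frac{\lambda_l}{\sum_m\lambda_m}\quad\text{for } n\in N^I_{to}(l). \tag{3}$$

Thus, for $\lambda>0$, the response lies in $Z$ and $r(\lambda)$ is continuous.

*Lemma 1:* Assume A1. If $\lambda\ge0$ and $z(\lambda)\in Z$, then $z(\lambda)$ maximizes $\mathcal L(\cdot,\lambda)$ on $Z$, uniquely when $\lambda>0$. Moreover,

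$$Q(\lambda)-Q(\mu)\le(\lambda-\mu)\cdot r(\lambda)\qquad\text{for all }\mu\ge0. \tag{4}$$

*Proof:* Up to a constant, $\mathcal L(\cdot,\lambda)$ is the sum of the terms $V_l(y_l)-\lambda_ly_l$, which (2) maximizes uniquely, and one term $\sum_{i:w_i>0}w_i\log\pi_i$ for each node $n$. Here

$$\pi=\big((p_l)_{l\in L_{out}(n)},\ 1-P^n\big),\qquad w=\Big((\lambda_l)_{l\in L_{out}(n)},\ \sum_{l\in L^I_{from}(n)}\lambda_l\Big)$$

have sums $1$ and $k_n$. The node's term vanishes if $k_n=0$. Otherwise $\log u\le u-1$ gives

$$\sum_{i:w_i>0}w_i\log\frac{k_n\pi_i}{w_i}\le\sum_{i:w_i>0}(k_n\pi_i-w_i)\le0 .$$

Equality holds throughout exactly when $\pi=w/k_n$, which is (2). Finally,

$$Q(\mu)\ge\mathcal L(z(\lambda),\mu)=Q(\lambda)+(\mu-\lambda)\cdot r(\lambda).\qquad\blacksquare$$

Algorithms 1 and 2 of [1] differ only in which node computes each quantity. Run synchronously, as the theorem of [1] assumes, both perform the iteration

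$$\lambda(t+1)=\big[\lambda(t)-\alpha(t)\,r^t\big]^+,\qquad r^t=r(\lambda(\tau_t)). \tag{5}$$

Equation (11) of [1] has $\tau_t=t$. The listings have $\tau_t=t-1$, and we read them with the projection of that equation. To cover both, we allow any $\tau_t\in\{t-1,t\}$ with $\tau_1=1$, and any $\lambda(1)\ge0$. A run *breaks down* if some $z(\lambda(\tau_t))\notin Z$, because (5) then contains $\log0$.

**A2.** The dual problem has an optimal solution, and every optimal solution $\lambda^*$ satisfies $k_n(\lambda^*)>0$ for all $n$.

**A3.** The steps are positive, $\sum_t\alpha(t)=\infty$, and $\sum_t\alpha(t)^2<\infty$.

A2 is the technical condition that [1] places on "the" optimal dual solution. We do not require that solution to be unique. A3 includes the choice $\alpha(t)=1/t$ of [1].

*Theorem 1:* Assume A1–A3.

(a) Every optimal dual solution $\lambda^*$ satisfies $\lambda^*>0$ and $r(\lambda^*)=0$, and $z^*=z(\lambda^*)$ is the unique optimal solution of (1).

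(b) For a run of (5) that does not break down, the following are equivalent:

1. $\lambda(t)$ converges to an optimal dual solution;
2. the residuals $r^t$ are bounded;
3. $\sum_t\alpha(t)^2\|r^t\|^2<\infty$.

When they hold, $z(\lambda(t))\to z^*$.

*Proof of (a):* Since $\lambda^*$ minimizes $Q$, inequality (4) gives

$$(\lambda-\lambda^*)\cdot r(\lambda)\ge0\qquad\text{for all }\lambda>0 .$$

First take $\lambda=\lambda^*+s\mathbf 1$ with $s\downarrow0$. Then $\sum_l r_l(\lambda)\ge0$, and each $r_l(\lambda)\le\log c_l-y_l(\lambda)$ stays bounded above. So no residual tends to $-\infty$. But $\lambda_l^*=0$ for some $l\in L_{out}(n)$ would give $p_l(\lambda)\le s/k_n(\lambda^*)\to0$, and hence $r_l(\lambda)\to-\infty$. Therefore $\lambda^*>0$.

Next take $\lambda=\lambda^*+se_l$. Then $s\,r_l(\lambda)\ge0$ for small $s$ of either sign, so $r_l(\lambda^*)=0$ by continuity.

Thus $z^*$ is feasible, and every feasible $z$ satisfies

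$$F(z)\le\mathcal L(z,\lambda^*)\le\mathcal L(z^*,\lambda^*)=F(z^*).$$

By Lemma 1, the second inequality is strict unless $z=z^*$.

*Proof of (b):* If condition 1 holds, then (a) and continuity give $z(\lambda(t))\to z^*$ and $r^t\to0$, so condition 2 holds. Condition 2 implies condition 3 by A3.

Assume condition 3. Put $\delta_t=\alpha(t)\|r^t\|$ and $\Delta_t=Q(\lambda(\tau_t))-\min Q\ge0$, and let $\mu$ be any optimal dual solution. Taking positive parts does not increase the distance to a nonnegative vector. Hence, for $t\ge2$, we have $\|\lambda(t)-\lambda(\tau_t)\|\le\delta_{t-1}$, and (4) at $\lambda(\tau_t)$ gives

$$\begin{aligned}\|\lambda(t+1)-\mu\|^2&\le\|\lambda(t)-\mu\|^2-2\alpha(t)(\lambda(t)-\mu)\cdot r^t+\delta_t^2\\&\le\|\lambda(t)-\mu\|^2-2\alpha(t)\Delta_t+(\delta_{t-1}+\delta_t)^2 .\end{aligned} \tag{6}$$

Let $R_s=\sum_{j\ge s}(\delta_{j-1}+\delta_j)^2$, which is finite and tends to $0$. Summing (6) gives, for $2\le s\le t$,

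$$\|\lambda(t)-\mu\|^2+2\sum_{j=s}^{t-1}\alpha(j)\Delta_j\le\|\lambda(s)-\mu\|^2+R_s . \tag{7}$$

With $s=2$, this shows that the prices are bounded and that $\sum_t\alpha(t)\Delta_t<\infty$. Since $\sum_t\alpha(t)=\infty$, there is a subsequence along which $\Delta_t\to0$ and $\lambda(t)$ tends to some $\bar\lambda$. Along it $\lambda(\tau_t)\to\bar\lambda$ too, because $\delta_t\to0$.

For each $z\in Z$, pass to the limit in $\mathcal L(z,\lambda(\tau_t))\le\min Q+\Delta_t$. This gives $Q(\bar\lambda)\le\min Q$, so $\bar\lambda$ is optimal. We may therefore take $\mu=\bar\lambda$ in (7). Its right side tends to $0$ as $s$ runs along the subsequence, so the whole sequence converges to $\bar\lambda$. ∎

*Remark 1:* Part (a) is the second claim of [1, Theorem 1], with no condition on the run. Part (b) gives the first claim under a condition that the claim itself implies. It therefore excludes no run on which that claim is true.

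## IV. EXAMPLE AND SUFFICIENT CONDITIONS

This section examines the boundedness condition. It is not used in the proof of Theorem 1.

### A. Breakdown on Two Links

Take two links with distinct transmitters, each interfering with the other link. Let

$$c_1=48,\qquad c_2=16/9,\qquad U_l(x)=-1/x,\qquad 1/2\le x_l\le4 .$$

These utilities satisfy the curvature condition of [1]. The response is $p_l=\lambda_l/(\lambda_1+\lambda_2)$, so that $C_l=c_lp_l^2$, and $x_l=1/\lambda_l$ clipped to $[1/2,4]$.

At $\lambda^*=(1/3,1)$ we obtain $p=(1/4,3/4)$ and $x=C=(3,1)$. Thus $r(\lambda^*)=0$, and $\lambda^*$ is dual optimal by (4). If $\mu$ is also optimal, then $\mathcal L(z(\lambda^*),\mu)=Q(\lambda^*)=Q(\mu)$, so $z(\lambda^*)$ maximizes $\mathcal L(\cdot,\mu)$. Both rates are interior, which forces $\mu_l=1/x_l=\lambda_l^*$. Hence A2 holds.

Now use $\lambda(1)=(1,1)$ and $\alpha(t)=1/t$, as in [1]. The initial capacities are $(12,4/9)$. For any permitted initial rates,

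$$r_1^1\ge\log3>1,\qquad r_2^1\le\log(8/9)<0 .$$

Consequently $\lambda_1(2)=0$ and $\lambda_2(2)>1$. The response to these prices has $p_1=0$. The run breaks down at $t=2$ without the delay, and at $t=3$ with it.

### B. Keeping Prices Positive

The failure can be prevented without additional messages.

*Corollary 1:* Assume A1, A2, and $x_l^{min}>0$ for all $l$. Let $\lambda(1)=\mathbf 1$ and $\alpha(t)=\eta/t$ with $\eta>0$. In either of the following cases, the run does not break down, $\lambda(t)$ converges to an optimal dual solution, and $z(\lambda(t))\to z^*$.

(i) The constant $\eta$ is arbitrary, and the update in (5) is replaced by

$$\lambda_l(t+1)=\max\{\lambda_l(t)-\alpha(t)r_l^t,\ 1/(t+1)\}.$$

(ii) The update is unchanged, $x_l^{max}\ge c_l$ for all $l$, and $\eta\le v/(4G)$, where

$$v=\min\Big\{1,\min_lV_l'(\log x_l^{max})\Big\},\qquad G=\max\Big\{1,\max_l\log\frac{c_l}{x_l^{min}}\Big\}.$$

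*Proof:* See the Appendix. ∎

## V. CONCLUSION AND FUTURE WORK

Under A1–A3, inequality (4) yields both conclusions. Applied near an optimal price vector, it shows that the response is optimal. Summed along a run with bounded residuals, it shows that the prices converge. The unconditional convergence claim fails for the original algorithms, but holds with a price floor when minimum rates are positive.

We have not determined whether a run can avoid breakdown forever and still have unbounded residuals. Nor have we determined whether some instance-dependent step sequence always makes the unmodified iteration converge when rate caps lie below the link data rates.

## APPENDIX

We prove Corollary 1. The first step is to find $\kappa>0$ such that $\lambda_l(t)\ge\kappa/t$ for all $l$ and $t$. By (3), this rules out breakdown.

In case (i), take $\kappa=1$. Theorem 1(b) remains valid for the modified update. Indeed, $\|\lambda(t+1)-\lambda(t)\|\le\delta_t$ still holds because the floor decreases. Also, for real $a$ and $m,\varepsilon\ge0$,

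$$(\max\{a,\varepsilon\}-m)^2\le(a-m)^2+\varepsilon^2,$$

as one sees by separating $m\ge\varepsilon$ from $m<\varepsilon$. So the only change in (6) is an added summable term $|L|/(t+1)^2$, which we include in $R_s$.

In case (ii), we use a barrier argument of a kind familiar from price adjustment in markets (e.g., [15]). Since $r_l^t\le G$, a price falls by at most $v/4$ in one step. If $\lambda_l(\tau_t)\le v$, the requested rate is $x_l^{max}\ge c_l$, so $r_l^t\le0$ and the price does not fall at step $t$. Otherwise $\lambda_l(t+1)>v/2$, because at most two steps separate $\tau_t$ from $t+1$. By induction all prices are at least $v/2$, and we take $\kappa=v/2$.

In both cases, put

$$u_t=t+\max_{s\le t}\max_l\lambda_l(s)\ge2 .$$

By (3), every probability factor entering $r^t$ lies between $\kappa/(|L|u_t^2)$ and $1$. The intervals $I_l$ are bounded, so $\|r^t\|\le K\log u_t$ for some constant $K$. Using $t\le u_t$ and $\log u_t\le u_t$, we obtain

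$$u_{t+1}\le u_t+1+\frac{\eta K\log u_t}{t}\le u_t\Big(1+\frac{1+\eta K}{t}\Big).$$

Hence $\log u_t=O(\log t)$, and $\alpha(t)^2\|r^t\|^2=O(t^{-2}\log^2t)$ is summable. Theorem 1(b) completes the proof.
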